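# Linear-Time Two-Part Reconstruction at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, at any fixed sparsity rate $s$, compressed sensing in linear time needs almost no sacrifice in measurements or reconstruction quality. For $K=\lfloor sN\rfloor$, we construct a random matrix with at most $(1+\epsilon)K$ rows and a decoder that uses $O(N)$ operations. For each signal and noise vector fixed in advance, the mean square error, outside an event of probability $O(1/N)$, is at most a constant times the energy of the noise and of the signal outside its $K$ largest entries. The matrix has on average $s\ln(1/\epsilon)/\ln\frac1{1-s}+O_s(1)$ nonzeros per column, which is optimal up to the additive term. For i.i.d. sparse signals with a regular amplitude law, such as Gaussian or Laplace, and Gaussian noise, we also attain the least mean square error of all matrices and decoders in linear time. The losses are a factor $1+\epsilon$ and an additive $O(1/N)$ in error, and an additive $\epsilon$ in measurement rate and power. The runtime does not depend on the noise level. We count operations on real numbers, and the constants, which depend on $\epsilon$ and the signal model, are very large.

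## I. Introduction

Compressed sensing (CS) estimates a signal $\mathbf x\in\mathbb R^N$ with about $K=sN$ significant coefficients from $\mathbf y=\Phi\mathbf x+\mathbf z\in\mathbb R^M$. The number of measurements, the error and the runtime should all be small. Ma, Baron and Needell [1] balance these goals with two-part reconstruction, in which a fast algorithm handles most coefficients and a slower one handles the rest. Their analysis exhibits a trade-off between runtime and quality. We ask whether such a trade-off is inherent. Compared with the best matrix and the best decoder, what must be given up if measuring and decoding both take time $O(N)$?

**Prior art:** Fast algorithms include Sudocodes [2], expander methods [3], sparse-graph codes [4]–[6], and sketches with $\ell_2/\ell_2$ guarantees [7], [8]. Their guarantees for noisy or approximately sparse signals control the order of $M$, without reaching $M\approx K$.

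Wu and Verdú [9] showed that every measurement rate above $s$ permits error proportional to the noise variance, with no bound on runtime. Donoho, Javanmard and Montanari [10] reached this limit in polynomial time. Their spatially coupled matrices have $\Theta(N^2)$ nonzeros, and their decoder uses the distribution of the signal. Angelini, Ricci-Tersenghi and Kabashima [11] gave nonrigorous evidence that sparse matrices approach the noiseless limit in linear time. A related coding result is that list message passing approaches capacity on large-alphabet symmetric channels [12]. That decoder relies on exact agreement between symbols.

The statistical cost of sparse matrices has been studied for noisy support recovery [13], [14]. For erasure codes, Sason and Urbanke [15] determined how the density of a parity-check matrix must grow near capacity.

**Contributions:** We prove three results at a fixed sparsity rate $s\in(0,1)$.

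1. Stable recovery of an arbitrary signal is possible from $(1+\epsilon)K$ measurements in linear time (Theorem 1). The guarantee is probabilistic and holds for each fixed signal. The decoder needs no prior and no estimate of the noise level.
2. The least average number of nonzeros per column for this task is $c(s)\ln(1/\epsilon)+O_s(1)$ (Theorems 1 and 2), where
$$c(s)=\frac{s}{\ln\frac1{1-s}}.$$
3. For the sparse Gaussian and Laplace inputs of [1], and other regular amplitude laws, linear time attains the optimal error over all matrices and decoders, up to the losses stated in the abstract (Theorem 3). The runtime bound is uniform over all noise levels, and the proof needs no formula for the optimum.

To our knowledge, no linear-time algorithm was previously proved to be stable at all measurement rates above $s$.

The construction adapts several known ideas. Its overall form is Forney's concatenation [16]. Part 2 uses erasure peeling [17]. Peeling of noisy values on a known support is Price's set query algorithm [18], and Nakos and Song [8] also locate errors first and estimate them afterwards. Lemma 2 refines a matching argument used in cuckoo hashing [19]. Theorem 2 is a real-valued counterpart of the bound in [15].

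**Organization:** Section II presents the algorithm. Section III treats arbitrary signals and matrix density, Section IV treats random signals, and Section V concludes. The lemmas are proved in the appendices.

## II. Two-Part Reconstruction

### A. The framework

Arithmetic operations, comparisons and memory accesses on real numbers have unit cost. Vector norms are Euclidean, and $A_S$ denotes the columns of $A$ indexed by $S$.

Split $\mathbf x$ into $J$ blocks $\mathbf x_1,\dots,\mathbf x_J$ of constant length $L$. Part 1 measures each block separately with a block-diagonal matrix $\Phi_1$ and produces estimates $\widetilde{\mathbf x}_b$. Even exhaustive search costs only a constant per block.

Part 1 alone has an error floor. A constant fraction of the blocks contain too many nonzeros, and their error does not vanish with the noise. Part 2 must repair these blocks with few measurements. It does not know where they are or how large their errors are, and it must add almost no error elsewhere.

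### B. The algorithm

Fix $\eta\in(0,1)$ and set
$$\gamma^2=\frac\eta5,\qquad \lambda=\frac{\eta^2}{20},\qquad H=\Big\lfloor\frac{\eta J}3\Big\rfloor,\qquad F=\Big\lfloor\frac{\lambda H}3\Big\rfloor,\qquad \delta=\frac{\lambda^2\eta}{36}.\tag{1}$$

The matrix $\Phi_2$ has two kinds of rows. For each block, we draw a $2\times L$ standard Gaussian matrix $G_b$ and measure
$$\mathbf y'_b=\gamma G_b\mathbf x_b+\mathbf z'_b.$$
We also form three layers of $H$ groups each. Every block joins one uniformly random group in each layer. For each group $a$, we measure
$$\mathbf y''_a=\gamma\sum_{b\in a}\xi_{ab}\mathbf x_b+\mathbf z''_a\in\mathbb R^L,$$
where the $\xi_{ab}$ are uniform signs. All random choices are independent. Thus $\Phi_2$ has at most $(\eta L+2)J$ rows. Each column has five nonzeros and expected squared norm $\eta$.

**Algorithm 1**

*Part 1:* Compute each $\widetilde{\mathbf x}_b$ with a block decoder, specified in Sections III and IV.

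*Part 2:*

1. Compute the scores $\nu_b^2=\|\mathbf y'_b/\gamma-G_b\widetilde{\mathbf x}_b\|^2$.
2. Let $T$ contain the $F$ blocks with the largest scores. Assign $\widehat{\mathbf x}_b=\widetilde{\mathbf x}_b$ for $b\notin T$.
3. While some group $a$ contains exactly one unassigned block $b$, assign
$$\widehat{\mathbf x}_b=\xi_{ab}\Big(\mathbf y''_a/\gamma-\sum_{b'\in a\setminus\{b\}}\xi_{ab'}\widehat{\mathbf x}_{b'}\Big).$$
The order of these steps depends only on $T$ and the group memberships.
4. Set any remaining blocks to zero.

Part 2 takes $O(JL)$ operations. Step 2 uses linear-time selection [20], and Step 3 keeps a running sum and a counter for each group.

**Lemma 1:** Let $J$ be sufficiently large in terms of $\eta$. Fix $\mathbf x$, $\widetilde{\mathbf x}$ and the noise $\mathbf z_2=(\mathbf z',\mathbf z'')$ independently of $\Phi_2$. Let $\mathcal B$ be any fixed set of at most $\delta J$ blocks, and put
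$$\tau=\sum_{b\notin\mathcal B}\|\mathbf x_b-\widetilde{\mathbf x}_b\|^2.$$
The event $\mathcal E_2$ that Step 3 assigns every block of $T$ has probability at least $1-1/H$, and
$$\mathbb E\big[\|\widehat{\mathbf x}-\mathbf x\|^2\mathbf 1_{\mathcal E_2}\big]\le(1+\eta)\tau+\eta\|\mathbf z_2\|^2.$$

See Appendix A for the proof. The errors on $\mathcal B$ do not enter the bound at all. Moreover, $\delta$ does not depend on $L$, so we may choose the block length afterwards.

## III. Analysis for Arbitrary Signals

### A. Problem setting

Let $K=\lfloor sN\rfloor$, and let $\mathbf x^{[K]}$ retain the $K$ entries of $\mathbf x$ that are largest in magnitude.

**Theorem 1:** For $s\in(0,1)$ there is a constant $C_s$ with the following property. For each $\epsilon\in(0,1/2]$ there is $C=C(s,\epsilon)$ such that, for all $N\ge C$, there are a random matrix $\Phi$ and a decoder satisfying:

1. $\Phi$ has $M\le(1+\epsilon)K$ rows and at most $(c(s)\ln(1/\epsilon)+C_s)N$ nonzeros. Each column has at most $C$ nonzeros, and $\mathbb E\|\Phi\|_F^2\le N$.
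2. The decoder uses at most $CN$ operations.
3. For every fixed $\mathbf x\in\mathbb R^N$ and $\mathbf z\in\mathbb R^M$, there is an event $\mathcal E$ of probability at least $1-C/N$ such that
$$\mathbb E\big[\|\widehat{\mathbf x}-\mathbf x\|^2\mathbf 1_{\mathcal E}\big]\le C\big(\|\mathbf x-\mathbf x^{[K]}\|^2+\|\mathbf z\|^2\big).$$

In particular, each $K$-sparse signal is recovered exactly from noiseless measurements with probability $1-O(1/N)$.

### B. Analysis of Part 1

**The sparsity pattern:** For an integer $\Delta$, put
$$q=(1-s)^\Delta,\qquad \ell=\lceil(1+q)sL\rceil,\qquad m=\ell+\lceil30q\ell\rceil.$$
Draw a bipartite graph with $m$ rows and $L$ columns as follows. Each row chooses $\Delta$ columns, and each column chooses six rows. All choices are uniform and independent, with replacement.

A set of columns is *matchable* if its members can be matched to distinct adjacent rows. A set $U$ is *admissible* if $U\cup\{j\}$ is matchable for every column $j$. The empty set is always admissible.

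**Lemma 2:** There is $\Delta_0(s)$ such that, for fixed $\Delta\ge\Delta_0(s)$ and $L\to\infty$, each fixed set of at most $\ell-1$ columns is admissible with probability $1-O(L^{-3})$.

Appendix B gives the proof. The row choices leave only about a fraction $q$ of the rows useless, and the column choices prevent small obstructions to a matching.

**The block decoder:** Let $A\in\mathbb R^{m\times L}$ have independent standard Gaussian entries on the edges of the graph and zeros elsewhere. Given the block measurements $\mathbf y_b$, the decoder minimizes $\|\mathbf y_b-A\mathbf v\|$ over vectors $\mathbf v$ with admissible support. This requires at most $2^L$ least squares problems.

**Lemma 3:** For each $L$, $m$ and $\delta'>0$ there is $\kappa>0$ with the following property. For each graph as above and each fixed $\mathbf h\in\mathbb R^L$, with probability at least $1-\delta'$ we have $\|A\|\le1/\kappa$ and
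$$\|A(\mathbf h-\mathbf v)\|\ge\kappa\|\mathbf h-\mathbf v\|\quad\text{for all }\mathbf v\text{ with admissible support}.$$

Appendix C gives the proof. Since $\kappa$ does not depend on $\mathbf h$, the dynamic range of the signal is unrestricted.

### C. Combining the two parts

*Proof of Theorem 1.* Set
$$\Delta=\max\Big\{\Delta_0(s),\Big\lceil\frac{\ln(100/\epsilon)}{\ln\frac1{1-s}}\Big\rceil\Big\},\qquad \eta=\frac{\epsilon s}8,$$
and take $\delta$ from (1). Then $q\le\epsilon/100$. Choose $L$ so large that:

- $m\le(1+\epsilon/2)sL$ and $2/L\le\eta$;
- the failure probability in Lemma 2 is at most $\delta/8$;
- $1/(q^2s^2L)\le\delta/4$.

Pad $\mathbf x$ with zeros to length $JL$, where $J=\lceil N/L\rceil$, and permute its coordinates uniformly at random. Use an independent copy of $A$ for each block, and append $\Phi_2$.

The number of rows is at most $(1+3\epsilon/4)sJL$, which is at most $(1+\epsilon)K$ for large $N$. The number of nonzeros is at most
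$$J(\Delta m+6L)+5JL\le JL\big((1+\epsilon)s\Delta+11\big).$$
This gives the claimed density, because $\epsilon\ln(1/\epsilon)$ is bounded. Each column has at most $m+5$ nonzeros. Rescaling $\Phi$ by a constant gives the Frobenius bound and changes only $C$. Both parts run in linear time.

Write $\mathbf x_b=\mathbf h_b+\mathbf t_b$, where $\mathbf h_b$ is the corresponding block of $\mathbf x^{[K]}$. Call a block *overloaded* if $\mathbf h_b$ has at least $(1+q)sL$ nonzeros. The number of nonzeros is hypergeometric, with mean at most $sL$ and variance at most $L$. By Chebyshev's inequality, a block is overloaded with probability at most $\delta/4$.

Increasing functions of disjoint sets of positions in a uniformly permuted vector have nonpositive covariance [21]. The number of overloaded blocks therefore has variance at most $J$. It exceeds $\delta J/2$ with probability $O(1/J)$.

Now condition on the permutation. A block that is not overloaded *fails* if the support of $\mathbf h_b$ is inadmissible, or if the conclusion of Lemma 3, with $\delta'=\delta/8$, fails for $\mathbf h_b$. Failures are independent and have probability at most $\delta/4$. Hence the set $\mathcal B$ of overloaded or failed blocks has size at most $\delta J$, except with probability $O(1/J)$.

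For $b\notin\mathcal B$, the vector $\mathbf h_b$ is feasible for the block decoder. Thus
$$\kappa\|\mathbf h_b-\widetilde{\mathbf x}_b\|\le\|A(\mathbf h_b-\widetilde{\mathbf x}_b)\|\le2\|A\mathbf t_b+\mathbf z_b\|\le\frac2\kappa\|\mathbf t_b\|+2\|\mathbf z_b\|,$$
where $\mathbf z_b$ is the Part 1 noise of the block. Summing over these blocks gives
$$\tau\le C'\big(\|\mathbf x-\mathbf x^{[K]}\|^2+\|\mathbf z\|^2\big).$$
Apply Lemma 1 conditionally on Part 1, and take $\mathcal E=\{|\mathcal B|\le\delta J\}\cap\mathcal E_2$. ∎

### D. Trade-off between density and measurements

The number of nonzeros is the number of entries accessed in a direct multiplication by $\Phi$. The next theorem shows that Theorem 1 has the optimal number, up to $O_s(N)$, even against noiseless recovery with unlimited computation.

**Theorem 2:** Fix $s\in(0,1)$ and $\epsilon,d>0$. Suppose that, for infinitely many $N$, there are a random matrix with at most $(1+\epsilon)K$ rows and at most $dN$ nonzeros, and a decoder that recovers each $K$-sparse $\mathbf x$ from $\Phi\mathbf x$ with probability at least $1/2$. Then
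$$d\ge(1+\epsilon)\,c(s)\ln(1+1/\epsilon).$$

*Proof.* Fix $s'<s$. Let each coordinate belong to the support $S$ independently with probability $s'$, and let the nonzero values be standard Gaussian. This signal is $K$-sparse with probability $1-o(1)$. Thus some fixed $\Phi$ permits recovery with probability at least $1/3$.

If $\Phi_S$ is not injective, then $\mathbf x$ has no atoms conditionally on $S$ and $\Phi\mathbf x$, and exact recovery has probability zero. Therefore
$$\mathbb P(\operatorname{rank}\Phi_S=|S|)\ge1/3.$$
Changing the membership of one index changes the rank by at most one. By the Efron–Stein inequality, both the rank and $|S|$ have variance $O(N)$. It follows that $\mathbb E\operatorname{rank}\Phi_S\ge s'N-O(\sqrt N)$.

Add zero rows so that $M=\lfloor(1+\epsilon)K\rfloor$, and let $w_i$ be the number of nonzeros in row $i$. The rank is at most the number of rows that meet $S$. By Jensen's inequality,
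$$\mathbb E\operatorname{rank}\Phi_S\le\sum_{i=1}^M\big(1-(1-s')^{w_i}\big)\le M\big(1-(1-s')^{dN/M}\big).$$
Letting $N\to\infty$ and then $s'\uparrow s$ gives $(1-s)^{d/((1+\epsilon)s)}\le\epsilon/(1+\epsilon)$, which is the claim. ∎

## IV. Application to Random Sparse Signals

### A. Optimal error in linear time

Let the coefficients be i.i.d. with law $(1-s)\delta_0+sQ$, where $\delta_0$ is the point mass at zero. Assume that $Q$ has a finite fourth moment and an absolutely continuous density with finite Fisher information $\mathcal J$. Gaussian and Laplace laws qualify. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the signal.

A matrix with $N$ columns *has rate $R$* if it has at most $RN$ rows and $\|\Phi\|_F^2\le RN$. This is the power normalization of the dense matrix in [1]. Define
$$D(R,\sigma)=\inf\frac1N\,\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2,$$
where the infimum runs over all $N$, all matrices of rate $R$, and all estimators.

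**Theorem 3:** For every $R,\epsilon>0$ there is $C=C(s,Q,R,\epsilon)$ with the following property. For every $\sigma>0$ and $N\ge C$, there are a matrix of rate $R+\epsilon$ with at most $C$ nonzeros per column and a decoder using at most $CN$ operations, such that
$$\frac1N\,\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2\le(1+\epsilon)D(R,\sigma)+\frac CN.$$
The matrix and the decoder may depend on $\sigma$ and the prior.

For one fixed $\sigma$, repeating a nearly optimal finite scheme would suffice. The content of the theorem is that $C$ does not depend on $\sigma$.

### B. An oracle bound and a matching block matrix

Let $S$ be the support of $\mathbf x$. The van Trees inequality [22], applied conditionally on $S$, gives
$$\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2\ge\mathbb E\operatorname{tr}\big(\mathcal JI+\sigma^{-2}\Phi_S^\top\Phi_S\big)^{-1}.\tag{2}$$
For $t>0$, define
$$f(t)=\inf\frac1N\,\mathbb E\operatorname{tr}\big(tI+\Phi_S^\top\Phi_S\big)^{-1},\qquad f_0=\lim_{t\downarrow0}f(t),$$
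with the infimum over all $N$ and all matrices of rate $R$. The function $f$ is nonincreasing, and $f_0$ may be infinite. Cauchy–Schwarz gives $f(t)\ge s/(t+R)$. Hence
$$D(R,\sigma)\ge\sigma^2f(\sigma^2\mathcal J)>0.\tag{3}$$

**Lemma 4:** Let $R\ge s$ and $\eta\in(0,1)$. There is a finite $f_1\le(f_0+2\eta)/(1-\eta)$ with the following property. For every $\delta'>0$, there are arbitrarily large $L$, a matrix $A$ with $L$ columns and rate $R+2\eta$, and a family $\mathcal G$ of supports, such that $\mathbb P(S\in\mathcal G)\ge1-\delta'$ and every $S\in\mathcal G$ satisfies:

1. $A_{S\cup\{j\}}$ is injective for every $j$;
2. $\operatorname{tr}(A_S^\top A_S)^{-1}\le f_1L$.

Appendix D gives the proof. A few Gaussian rows remove the small singular values of a nearly optimal matrix.

### C. Proof of Theorem 3

Whenever we use blocks, we estimate the leftover coordinates by zero. This costs $O(1/N)$ per coordinate.

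**Noise bounded away from zero:** Fix any $\sigma_0>0$. We first treat all $\sigma\ge\sigma_0$. The function $D(R,\sigma)$ is nondecreasing in $\sigma$, because a matrix can be scaled down.

For any $\zeta>0$, all but a fraction $\zeta$ of the columns of a matrix of rate $R$ have squared norm at most $R/\zeta$. Revealing the other coefficients reduces each such column to a scalar Gaussian channel whose signal-to-noise ratio vanishes as $\sigma\to\infty$. Thus $D(R,\sigma)\to\operatorname{Var}(x_1)$, and the constant estimator suffices above some $\sigma_{\max}$.

Cover $[\sigma_0,\sigma_{\max}]$ by finitely many intervals $[\sigma_i,\sigma_{i+1})$, where $\sigma_i=\sigma_0(1+\epsilon/R)^{i/2}$. For each $i$, choose a finite matrix $A_i$ of rate $R$ and an estimator with error below $(1+\epsilon)D(R,\sigma_i)$ at noise level $\sigma_i$. Step functions on finitely many boxes are dense in $L^2$ of the observation law. We may therefore take an estimator that uses a constant number of operations.

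For $\sigma\in[\sigma_i,\sigma_{i+1})$, use block-diagonal copies of $(\sigma/\sigma_i)A_i$ and rescale the observations. The rate is at most $R+\epsilon$, and the error is at most $(1+\epsilon)D(R,\sigma)$.

**Small noise, $R<s$:** The matrix $\Phi_S^\top\Phi_S$ has at least $|S|-RN$ zero eigenvalues. By (2),
$$D_0=\inf_{\sigma>0}D(R,\sigma)\ge(s-R)/\mathcal J>0.$$
Choose $\sigma_0$ and a finite scheme with a step-function estimator whose error at $\sigma_0$ is below $(1+\epsilon)D_0$. Scaling its matrix by $\sigma/\sigma_0$ handles every $\sigma\le\sigma_0$.

**Small noise, $R\ge s$:** Choose $\eta\in(0,1)$ with $4\eta\le\epsilon$, so small that the constant of Lemma 4 satisfies
$$(1+\eta)f_1+2\eta^2<(1+\epsilon)f_0.\tag{4}$$
This is possible because $f_0>0$. Take $\delta$ from (1), and take $A$ from Lemma 4 with $\delta'=\delta/4$ and $L\ge2/\eta$. Use $A$ for every block.

The block decoder selects a smallest set $U$ such that
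$$\operatorname{dist}(\mathbf y_b,\operatorname{span}A_U)^2\le\sigma,$$
and applies least squares on $U$. It returns zero if there is no such set.

Suppose that the true support $S$ belongs to $\mathcal G$. If $U\ne S$ and $|U|\le|S|$, then $\operatorname{span}A_U$ does not contain $\operatorname{span}A_S$. Otherwise the spans would be equal and $|U|=|S|$, and a column in $U\setminus S$ would contradict property 1. Since $Q$ has a density, $A\mathbf x_b$ almost surely has positive distance from all these competing spans.

The squared distance from $\mathbf y_b$ to $\operatorname{span}A_S$ is at most $\sigma^2$ times a fixed chi-square variable. Consequently,
$$\mathbb P(S\in\mathcal G,\ U\ne S)\to0\quad\text{as }\sigma\to0.$$
Call a block *good* if $S\in\mathcal G$ and $U=S$. For $\sigma$ below some $\sigma_0$, the blocks are independently good with probability at least $1-\delta/2$. Thus the set $\mathcal B$ of other blocks has size at most $\delta J$, except with probability $O(1/N)$.

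A good block has the least squares error on its true support. Property 2 therefore gives $\mathbb E\tau\le\sigma^2f_1N$. The matrix $\Phi_2$ has at most $2\eta N$ rows. Apply Lemma 1 conditionally on the signal and all noise. Outside an event of probability $O(1/N)$, the expected squared error on the blocks is at most
$$\sigma^2N\big((1+\eta)f_1+2\eta^2\big).$$
By (3) and (4), after decreasing $\sigma_0$, this is at most $(1+\epsilon)ND(R,\sigma)$ for all $\sigma\le\sigma_0$.

It remains to control the exceptional event. Put $v=\mathbb Ex_1^2$, and replace $\widehat{\mathbf x}$ by zero if $\|\widehat{\mathbf x}\|^2>8vN$. This cannot increase the error when $\|\mathbf x\|^2\le2vN$. It also ensures that the squared error never exceeds $2\|\mathbf x\|^2+16vN$.

The fourth moment assumption gives
$$\mathbb P(\|\mathbf x\|^2>2vN)=O(1/N),\qquad \mathbb E(\|\mathbf x\|^2-2vN)_+=O(1).$$
All exceptional events together thus contribute $O(1)$ to the total squared error, uniformly in $\sigma$.

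Finally, $\|\Phi_2\|_F^2\le2\eta N$ with probability $1-O(1/N)$. Some realization satisfies this bound and, up to a further $O(1/N)$, the error bound per coordinate. The full matrix then has rate $R+4\eta\le R+\epsilon$. Only finitely many block matrices were used over all values of $\sigma$, so a single constant $C$ suffices. ∎

## V. Conclusion

At a fixed sparsity rate, two-part reconstruction gives stable linear-time recovery from barely more than $K$ measurements. For regular i.i.d. inputs, it approaches the best possible error uniformly over noise levels. The trade-off that remains between matrix density and excess measurements is logarithmic, with coefficient $c(s)$.

These results do not give a practical decoder. Part 1 costs an amount exponential in the block length, and the block matrices in Theorem 3 come from an existence argument. Our constants are also not uniform as $s\to0$. Efficient block decoders and sublinear-time versions are not addressed here.

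## Appendix A: Proof of Lemma 1

Write $\mathbf e_b=\mathbf x_b-\widetilde{\mathbf x}_b$. For large $J$, (1) gives $|\mathcal B|\le\lambda F$.

**Errors outside $T$:** Put
$$\theta^2=\frac1{F-|\mathcal B|}\sum_{b\notin\mathcal B}\nu_b^2.$$
At least $F-|\mathcal B|$ members of $T$ lie outside $\mathcal B$. Hence every $b\in\mathcal B\setminus T$ has $\nu_b\le\theta$.

For $b\in\mathcal B$, the matrix $G_b$ is independent of $\theta$. If $\mathbf e_b\ne0$, the planar Gaussian vector $G_b\mathbf e_b+\mathbf z'_b/\gamma$ has density at most $1/(2\pi\|\mathbf e_b\|^2)$. Therefore
$$\|\mathbf e_b\|^2\,\mathbb P(\nu_b\le\theta\mid\theta)\le\theta^2/2.$$
Also, $\mathbb E\sum_{b\notin\mathcal B}\nu_b^2\le2\tau+\|\mathbf z'\|^2/\gamma^2$. It follows that $V=\sum_{b\notin T}\|\mathbf e_b\|^2$ satisfies
$$\mathbb EV\le\tau+\frac{|\mathcal B|}2\,\mathbb E\theta^2\le(1+2\lambda)\tau+\lambda\|\mathbf z'\|^2/\gamma^2.\tag{5}$$
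From now on, condition on the matrices $G_b$. This fixes $T$ and $V$, while the groups and signs remain independent.

**Completion of Step 3:** If Step 3 stops early, some $u\ge2$ members of $T$ occupy at most $\lfloor u/2\rfloor$ groups in each layer. For a given set and layer, this has probability at most
$$\binom H{\lfloor u/2\rfloor}\Big(\frac{\lfloor u/2\rfloor}H\Big)^u\le\Big(\frac{eu}{2H}\Big)^{u/2}.$$
Since $F/H\le1/60$,
$$\mathbb P(\mathcal E_2^c)\le\sum_{u=2}^F\Big(\frac{eF}u\Big)^u\Big(\frac{eu}{2H}\Big)^{3u/2}\le\sum_{u=2}^F10^{-u}\Big(\frac uH\Big)^{u/2}\le\frac1H.$$

**Propagation of errors:** Let $\mathbf r_b=\widehat{\mathbf x}_b-\mathbf x_b$. If $b$ is assigned through group $a$, then
$$\mathbf r_b=\xi_{ab}\mathbf z''_a/\gamma-\sum_{b'\in a\setminus\{b\}}\xi_{ab}\xi_{ab'}\mathbf r_{b'}.$$
Expand this recursion. Each term corresponds to a path ending at $b$ in the incidence graph of blocks and groups. The path starts at one of two kinds of source: a block $b_0\notin T$, carrying $-\mathbf e_{b_0}$, or a group $a_0$, carrying $\mathbf z''_{a_0}/\gamma$. All its other blocks belong to $T$.

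The path is simple, because its blocks are assigned in order and each group is used at most once. Its coefficient is, up to a fixed sign, the product of the $\xi$'s on its edges. Distinct paths have distinct edge sets, so these coefficients are orthonormal. After averaging over the signs, $\|\mathbf r_b\|^2$ is therefore the sum of the squared norms of the sources of these paths.

For a fixed source, a path through $t$ blocks of $T$ is specified by those blocks and their layers. There are at most $(3F)^t$ choices, each present with probability at most $H^{-t}$. The expected number of such paths is at most $\lambda^t$. Thus, conditionally on the $G_b$,
$$\mathbb E\big[\|\widehat{\mathbf x}-\mathbf x\|^2\mathbf 1_{\mathcal E_2}\big]\le V+\frac\lambda{1-\lambda}\Big(V+\frac{\|\mathbf z''\|^2}{\gamma^2}\Big).$$
Combine this with (5). The lemma follows from
$$\frac{1+2\lambda}{1-\lambda}\le1+\eta,\qquad \frac{\lambda}{(1-\lambda)\gamma^2}\le\eta.\qquad∎$$

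## Appendix B: Proof of Lemma 2

Take $\Delta_0$ and then $L$ large enough that $\ell\le L$ and $m\le2\ell$. We show that a fixed set $U$ of $\ell$ columns is matchable with probability $1-O(L^{-4})$. Subsets of matchable sets are matchable, so a union bound over the added column then proves the lemma.

If $U$ is not matchable, Hall's theorem gives a set $U_0\subseteq U$ of $u$ columns with fewer than $u$ neighbors.

**Small sets:** For $u\le\ell/2$, consider only the choices made by columns. The probability of such a set is at most
$$\sum_{u\le\ell/2}\binom\ell u\binom mu\Big(\frac um\Big)^{6u}\le\sum_{u\le\ell/2}\big(e^2(u/m)^4\big)^u=O(L^{-4}),$$
because $e^2/16<1/2$.

**Large sets:** Suppose that $u>\ell/2$. For a set $B$ of rows, let $\Gamma(B)$ be the columns of $U$ chosen by those rows. The rows not adjacent to $U_0$ form a set satisfying
$$|B|-|\Gamma(B)|\ge m-\ell,\qquad |\Gamma(B)|\le\ell/2.$$
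Take an inclusion-minimal set with these properties. Each column of $\Gamma(B)$ is chosen by at least two rows of $B$, since otherwise its only row could be deleted. Write $b=|B|$ and $a=|\Gamma(B)|$. Then $b\ge30q\ell$ and $a\le\min(b,\ell/2)$.

Fix the two sets. All $\Delta b$ choices must avoid $U\setminus\Gamma(B)$, and at least $2a$ must land in $\Gamma(B)$. For any $z\ge1$, the expected number of such pairs of sets is therefore at most
$$\binom mb\binom\ell a z^{-2a}\Big(1-\frac\ell L+\frac{za}L\Big)^{\Delta b}.\tag{6}$$
Put $\beta=e^{-1/(1-s)}\Delta^{-2}$.

If $b\le\beta L$, take $z=L/(\Delta b)\ge1$. The last factor in (6) is at most $q^be^{a/(1-s)}$. With $w=b^2/(\beta L)\le b$, expression (6) is at most
$$\Big(\frac{emq}b\Big)^b\Big(\frac{ew}a\Big)^a\le\Big(\frac{2e}{30}\Big)^be^w\le2^{-b}.$$
Here we used $(ew/a)^a\le e^w$, reading the left side as one when $a=0$.

If $b>\beta L$, take $z=1$. Since $a\le b\le2L$, both binomial coefficients are at most $(2eL/b)^b$. Expression (6) is then at most
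$$\big[(2e/\beta)^2(1-s/2)^\Delta\big]^b\le2^{-b}$$
for $\Delta\ge\Delta_0(s)$.

In both cases $b\ge30qsL$. The sum over $a$ and $b$ is exponentially small in $L$. ∎

## Appendix C: Proof of Lemma 3

If a set is matchable, its columns in $A$ are almost surely independent, because a corresponding minor is a nonzero polynomial in the entries.

For admissible $U$, let $\Pi_U$ project onto the orthogonal complement of $\operatorname{span}A_U$. For $j\notin U$, put
$$\omega(U,j)=\max_{i\text{ adjacent to }j}\|\Pi_U\mathbf u_i\|,$$
where $\mathbf u_i$ is the $i$th coordinate vector of $\mathbb R^m$. This quantity depends only on $A_U$. It is almost surely positive, since $\Pi_UA_j\ne0$.

There are finitely many graphs and sets. Hence there is $\kappa_0>0$, independent of $\mathbf h$, such that with probability at least $1-\delta'/2$:

- every $\omega(U,j)$ is at least $\kappa_0$;
- the smallest singular value of every nonempty admissible $A_U$ is at least $\kappa_0$;
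- $\|A\|\le1/\kappa_0$.

Fix $U$, and let $\mathbf g$ be the part of $\mathbf h$ outside $U$. If $\mathbf g\ne0$, choose $j$ with $|g_j|\ge\|\mathbf g\|/\sqrt L$. Given $A_U$, choose a row $i$ attaining $\omega(U,j)$, and condition on all entries except $A_{ij}$. The component of $\Pi_UA\mathbf g$ along $\Pi_U\mathbf u_i$ is Gaussian with standard deviation $|g_j|\omega(U,j)$. Therefore
$$\mathbb P\big(\|\Pi_UA\mathbf g\|\le t|g_j|\omega(U,j)\big)\le t.$$
Take $t=\delta'2^{-L-1}$ and a union bound over $U$.

On the resulting event, let $\mathbf v$ be supported on $U$, and write $\mathbf h-\mathbf v=\mathbf g+\mathbf w$ with $\mathbf w$ supported on $U$. Then
$$\|\mathbf g\|\le\frac{\sqrt L}{t\kappa_0}\|A(\mathbf h-\mathbf v)\|,\qquad \kappa_0\|\mathbf w\|\le\|A(\mathbf h-\mathbf v)\|+\frac{\|\mathbf g\|}{\kappa_0}.$$
These inequalities give the required $\kappa$. ∎

## Appendix D: Proof of Lemma 4

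We use the following bound [23]. For $p\ge r$, the singular values of a $p\times r$ standard Gaussian matrix lie in $[\sqrt p-\sqrt r-u,\ \sqrt p+\sqrt r+u]$ with probability at least $1-2e^{-u^2/2}$.

It suffices to construct a random $A$ for which the rate bound and properties 1 and 2 hold with probability tending to one, jointly over $A$ and $S$. Averaging then gives a deterministic $A$.

**The case $f_0=\infty$:** Let $A$ have $\lfloor(R+\eta)L\rfloor$ rows and independent $\mathcal N(0,1/L)$ entries. With probability tending to one, it has rate $R+2\eta$ and $|S|\le(s+\eta/2)L$. Property 1 then holds almost surely. The singular value bound gives property 2 with a finite $f_1$ depending only on $s$ and $\eta$.

**The case $f_0<\infty$:** Put
$$\mu=\frac\eta{10(f_0+2\eta)},\qquad t=\min\Big\{\frac{\eta^2\mu}{400},\frac\eta9\Big\}.$$
Choose a finite matrix of rate $R$ whose value in the definition of $f(t)$ is at most $f_0+\eta$. Let $A_0$ consist of many block-diagonal copies of it, with $L$ columns in total. Write $G=(A_0)_S^\top(A_0)_S$. By the law of large numbers, with probability tending to one,
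$$\operatorname{tr}(tI+G)^{-1}\le(f_0+2\eta)L.\tag{7}$$
Condition on such an $S$. Let $\mathcal V$ be the span of the eigenvectors of $G$ with eigenvalues at most $\mu$. Since $t\le\mu$, (7) gives $\dim\mathcal V\le\eta L/5$.

Form $A$ by appending a matrix $W$ with $p=\lfloor\eta L\rfloor$ rows and independent $\mathcal N(0,1/L)$ entries. With probability tending to one, $A$ has rate $R+2\eta$, we have $\|W\|\le3$, and
$$\|W_S\mathbf v\|\ge\tfrac12\sqrt\eta\,\|\mathbf v\|\quad\text{for all }\mathbf v\in\mathcal V.$$

Write a unit vector as $\mathbf v+\mathbf w$, with $\mathbf v\in\mathcal V$ and $\mathbf w\perp\mathcal V$. If $\|\mathbf w\|\ge\sqrt\eta/20$, its quadratic form under $\eta G$ is at least $\eta^2\mu/400$. Otherwise, $\|W_S(\mathbf v+\mathbf w)\|\ge\sqrt\eta/3$. Thus $\eta G+W_S^\top W_S\succeq tI$, and
$$A_S^\top A_S=G+W_S^\top W_S\succeq(1-\eta)(G+tI).$$
By (7), property 2 holds with $f_1=(f_0+2\eta)/(1-\eta)$, and $A_S$ is injective.

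For property 1, fix $j\notin S$ and condition also on $W_S$. Suppose that $A_j\in\operatorname{span}A_S$ with positive probability over $W_j$. Then that span contains $\{0\}\times\mathbb R^p$, which requires $\dim\ker G\ge p$. For large $L$, this contradicts $\dim\ker G\le\dim\mathcal V\le\eta L/5$. ∎
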